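\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mbO}{\mathbb{O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TP}{\mS^{\rm TP}_n(S)}
\newcommand{\IID}{\mS^{\rm i.i.d.}_n(S)}
\newcommand{\taun}{\tau^{\otimes n}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Work extraction from tensor-product black boxes up to a bounded remainder}
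\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The work that can be guaranteed from an unknown quantum state is governed asymptotically by a minimal free energy, which fixes the work from $n$ systems only up to $o(n)$. We determine it up to $O(1)$, at every fixed error $\ve\in(0,1)$, for $n$ identical noninteracting finite-dimensional systems in a product state whose factors are picked arbitrarily from a given set. Let $\rho_*$ minimize the free energy on the closed convex hull of the set, and let $D$ and $V$ be its relative entropy and relative entropy variance with respect to the Gibbs state. If $V>0$, Gibbs-preserving operations extract $nD+\sqrt{nV}\,\Phi^{-1}(\ve)+\frac12\log n+O(1)$ in units of $k_BT$. Thermal operations and Gibbs-preserving covariant operations extract $\frac r2\log n+O(1)$ less, where $r$ is the number of rationally independent Bohr frequencies at which $\rho_*$ has coherence. If $V=0$, all three classes extract exactly $nD-\log(1-\ve)$. For each class, the black box is therefore worth as much as $n$ known copies of $\rho_*$, up to a bounded amount. We also obtain the corresponding expansions for i.i.d.\ black boxes generated by a finite set.
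\end{abstract}

\maketitle

\paragraph{Introduction.---}
How much work a quantum system can deliver depends on what the experimenter knows about it. From $n$ copies of a known state $\rho$ at inverse temperature $\beta$, one can extract $\beta^{-1}nD(\rho\|\tau)+o(n)$, where $\tau$ is the Gibbs state~\cite{HO,Brandao,Gour}. Watanabe and Takagi~\cite{WT} dropped the assumption that the state is known. In their black box model, a single protocol has to succeed on every state of a given set. They identified the guaranteed work with a composite hypothesis testing divergence and, building on quantum Sanov theorems~\cite{Bjelakovic,Notzel}, computed its rate for tensor-product boxes, in which the state of each subsystem is picked separately from a set $S$. Under Gibbs-preserving operations, covariant or not, the rate is the least value of $D(\cdot\|\tau)$ on the convex hull of $S$. For thermal operations they treated independent and identically distributed (i.i.d.) states from a finite set.

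The range of admissible sources has since grown considerably. There are universal protocols for all finite-dimensional i.i.d.\ states~\cite{WTuniversal,Faist} and for classes of correlated states on spin chains~\cite{Chains}, and Stein's lemmas for very general composite null hypotheses~\cite{Girardi,Bergh}. These results determine rates. A rate does not show whether ignorance of the state has a further cost that grows with $n$, or how much work is lost when axiomatic operations are replaced by thermal ones.

Finer results exist for a known state. The term of order $\sqrt n$ in quantum Stein's lemma was found by Li~\cite{Li} and by Tomamichel and Hayashi~\cite{TH}, and thermal operations attain the same term~\cite{Lipka}. The next term is $\frac12\log n$, as in the classical theory~\cite{Strassen}: the upper bound is in Ref.~\cite{ChengLiu}, and the expansion with a bounded remainder is in Ref.~\cite{Third}. That expansion allows arbitrary measurements, so it applies to Gibbs-preserving operations. In the different regime of exponentially small error, Ref.~\cite{Reliability} showed that thermal operations can be strictly weaker.

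In this paper we sharpen the asymptotic theorems of Ref.~\cite{WT}, for tensor-product boxes and for finite i.i.d.\ boxes, from accuracy $o(n)$ to accuracy $O(1)$. We do so for all three classes of operations and every fixed error. A tensor-product box turns out to yield the same work as its least favorable i.i.d.\ state, up to a bounded amount, with no regularity assumption on $S$. Moreover, time-translation symmetry costs $\frac r2\log n+O(1)$ in units of $k_BT$, where the integer $r$ depends on the arithmetic of the energy gaps. As far as we know, the latter statement is new even for a known state.

\paragraph{Thermodynamic operations.---}
Each subsystem has a Hilbert space $\mH$ of finite dimension $d$, a Hamiltonian $H=\sum_EE\,\pi_E$ with spectral projectors $\pi_E$, and the Gibbs state $\tau=e^{-\beta H}/\Tr e^{-\beta H}$, where $0<\beta<\infty$. For a matrix $O$ on $\mH$, we write $O^{\times n}$ for the sum of its $n$ single-site copies. The total Hamiltonian is $H^{\times n}$. Logarithms are natural.

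A channel is a \emph{Gibbs-preserving operation} (GPO) if it sends the Gibbs state of its input to that of its output. It is a \emph{Gibbs-preserving covariant operation} (GPC) if it also intertwines the two free time evolutions. A \emph{thermal operation} (TO) attaches a finite system in its Gibbs state, applies a unitary commuting with the total Hamiltonian, and discards a subsystem. These classes satisfy ${\rm TO}\subset{\rm GPC}\subset{\rm GPO}$.

\paragraph{Composite hypothesis testing.---}
A test is an operator $0\le M\le I$. Its type I error on a state $\rho$ is $\Tr[\rho(I-M)]$, and its type II error is $\Tr[\tau M]$. For a nonempty set $\mS$ of states, put
\begin{equation}
D_H^\ve(\mS\|\tau)=-\log\min_M\Tr[\tau M],
\end{equation}
where the minimum runs over tests with type I error at most $\ve$ on all of $\mS$. This quantity depends only on the closed convex hull $\mC(\mS)$.

We denote by $\mP$ the pinching onto the eigenspaces of the total Hamiltonian. Replacing $\mS$ by $\mP(\mS)$ has the same effect as restricting to tests that commute with the total Hamiltonian.

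\paragraph{Black box work extraction.---}
We use the model of Refs.~\cite{Gour,WT}. The battery is a two-level system whose Gibbs state is $\mu_m=(1-1/m)\ket0\bra0+(1/m)\ket1\bra1$, with $m>1$.

\begin{defn}
For a class $\mbO$ of operations and $\ve\in(0,1)$, the quantity $\beta W^\ve_\mbO(\mS)$ is the supremum of $\log m$ over all channels $\mE\in\mbO$ from the system to a battery with Gibbs state $\mu_m$ such that $\bra1\mE(\rho)\ket1\ge1-\ve$ for every $\rho\in\mS$.
\end{defn}

\begin{pro}\label{pro:oneshot}
Every black box $\mS$ satisfies
\begin{align}
\beta W^\ve_{\rm GPO}(\mS)&=D_H^\ve(\mS\|\tau),\\
\beta W^\ve_{\rm TO}(\mS)=\beta W^\ve_{\rm GPC}(\mS)&=D_H^\ve(\mP(\mS)\|\tau).
\end{align}
\end{pro}

The formulas for GPO and GPC are from Ref.~\cite{WT}. The formula for TO is the composite form of Ref.~\cite[Proposition~1]{Reliability}. We claim no novelty for this reduction, and include a proof in Appendix~\ref{app:oneshot}.

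A nonempty set $S$ of states on $\mH$ generates the boxes
\begin{align}
\TP&=\{\rho_1\otimes\dots\otimes\rho_n:\rho_i\in S\},\\
\IID&=\{\rho^{\otimes n}:\rho\in S\}.
\end{align}
The relative entropy is $D(\rho\|\tau)=\Tr[\rho(\log\rho-\log\tau)]$, and its variance is $V(\rho\|\tau)=\Tr[\rho(\log\rho-\log\tau)^2]-D(\rho\|\tau)^2$. The \emph{least favorable state} $\rho_*$ is the unique minimizer of $D(\cdot\|\tau)$ on $\mC(S)$. We abbreviate $D=D(\rho_*\|\tau)$, $V=V(\rho_*\|\tau)$ and
\begin{equation}
w_n=nD+\sqrt{nV}\,\Phi^{-1}(\ve),
\end{equation}
where $\Phi$ is the standard normal distribution function. Throughout, $O(1)$ is bounded in $n$ by a constant that may depend on $S$, $H$, $\beta$ and $\ve$.

\paragraph{Third-order work extraction with Gibbs-preserving operations.---}
We begin with the largest class. (Proof in Appendix~\ref{app:GPO}.)

\begin{thm}\label{thm:GPO}
Let $S$ be any nonempty set of states on $\mH$, and let $\ve\in(0,1)$. If $V>0$, then
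\begin{equation}
\beta W^\ve_{\rm GPO}(\TP)=w_n+\tfrac12\log n+O(1).
\end{equation}
If $V=0$, the left-hand side equals $nD-\log(1-\ve)$.
\end{thm}

For a singleton $S$, this is the known third-order Stein expansion~\cite{ChengLiu,Third}, and the upper bound for general $S$ follows from that case. The new content is that one test reaches this bound on the entire box. Such a test cannot afford any of the polynomial factors that are usually discarded in proofs of composite Stein's lemmas.

Our test is built from the observable $U=-\log\taun-T$, where $T$ is the entropy estimate provided by Schur--Weyl duality. This observable underlies earlier universal tests and protocols~\cite{Hayashi,Notzel,WTuniversal,Bergh}. For a threshold $L$, we reject the subspace $U\le L$. The subspace $U>L+J$, with $J$ of order $\log n$, has negligible Gibbs weight. What matters is the treatment of the $J$ unit layers in between. When $\rho_*$ does not commute with $H$, an uncertainty relation forces the relevant vectors to vary slowly across the layers. We use this to predict their components in the layers linearly from their component above $L+J$. The test is the projector onto the graph of the predictor.

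\paragraph{Third-order work extraction under covariant and thermal operations.---}
The predictor couples different energies, which a covariant operation cannot do. The resulting loss is measured by the following integer.

\begin{defn}
The \emph{frequency rank} of a state $\rho$ on $\mH$ is
\begin{equation}
r(\rho)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{E-E':\pi_E\rho\,\pi_{E'}\ne0\}.
\end{equation}
\end{defn}

Thus $0\le r(\rho)\le d-1$, and $r(\rho)=0$ exactly when $\rho$ commutes with $H$. We write $r=r(\rho_*)$. The next lemma refines the pinched composite Stein's lemma of Ref.~\cite{WT}. (Proof in Appendix~\ref{app:TO}.)

\begin{lem}\label{lem:pinched}
Let $S$ be any nonempty set of states on $\mH$, and let $\ve\in(0,1)$. If $V>0$, then
\begin{equation}
D_H^\ve(\mP(\TP)\|\taun)=w_n+\tfrac{1-r}2\log n+O(1).
\end{equation}
If $V=0$, the left-hand side equals $nD-\log(1-\ve)$.
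\end{lem}

Together with Proposition~\ref{pro:oneshot}, this gives our main result.

\begin{thm}\label{thm:TO}
Let $S$ be any nonempty set of states on $\mH$, let $\ve\in(0,1)$, and let $\mbO$ be {\rm TO} or {\rm GPC}. If $V>0$, then
\begin{equation}
\beta W^\ve_{\mbO}(\TP)=w_n+\tfrac{1-r}2\log n+O(1).
\end{equation}
If $V=0$, then $r=0$ and the left-hand side equals $nD-\log(1-\ve)$.
\end{thm}

In all cases, the advantage of GPO over TO on $\TP$ is therefore $\beta^{-1}\frac r2\log n+O(1)$. It is bounded if and only if $[\rho_*,H]=0$.

The coefficient has a simple interpretation. A covariant protocol that succeeds on $\rho_*^{\otimes n}$ also succeeds on all its time translates. These fill an $r$-dimensional torus densely, and about $n^{r/2}$ of them can be told apart. A similar logarithmic growth is familiar for the relative entropy of frameness~\cite{GMS}. Theorem~\ref{thm:TO} shows that this count gives the loss of work up to a constant.

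The loss depends on $\rho_*$ and cannot be read off from the frequency ranks of the members of $S$. Take a qutrit with energies $0,1,\alpha$, where $\alpha>1$, and let $S$ consist of $(\ket0+\ket1)/\sqrt2$ and $(\ket0+\ket2)/\sqrt2$. Both states have frequency rank one. The support of $\rho_*$ contains both (Lemma~\ref{lem:geometry}), so $\rho_*$ is a proper mixture of them. Hence $r=1$ for rational $\alpha$, and $r=2$ for irrational $\alpha$. In contrast, for a qubit with distinct energies and $S=\{(\ket0\pm\ket1)/\sqrt2\}$, one has $\rho_*=I/2$ and $r=0$, although both members of $S$ are coherent.

\paragraph{Third-order work extraction from i.i.d.\ black boxes.---}
If $S$ is closed and convex, then $\{\rho_*^{\otimes n}\}\subset\IID\subset\TP$, so Theorems~\ref{thm:GPO} and~\ref{thm:TO} also hold for $\IID$. For the finite sets considered in Ref.~\cite{WT}, we have the following. (Proof in Appendix~\ref{app:iid}.)

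\begin{thm}\label{thm:iid}
Let $S$ be nonempty and finite, let $\ve\in(0,1)$, and let $\mbO$ be {\rm GPO}, {\rm GPC} or {\rm TO}. Then
\begin{multline}
\beta W^\ve_\mbO(\IID)=\min_{\rho\in S}\Big[nD(\rho\|\tau)\\
+\sqrt{nV(\rho\|\tau)}\,\Phi^{-1}(\ve)+c_\mbO(\rho)\log n\Big]+O(1).
\label{eq:iid}
\end{multline}
Here $c_\mbO(\rho)=0$ if $V(\rho\|\tau)=0$. Otherwise $c_{\rm GPO}(\rho)=\frac12$ and $c_{\rm GPC}(\rho)=c_{\rm TO}(\rho)=\frac{1-r(\rho)}2$.
\end{thm}

\paragraph{Conclusion.---}
We have identified every unbounded term of the work extractable, at fixed error and in finite dimension, from tensor-product black boxes and finite i.i.d.\ black boxes. For tensor-product boxes, the whole unbounded cost of ignorance consists in passing to the least favorable state. Gibbs-preserving and thermal operations agree at orders $n$ and $\sqrt n$, and they separate at order $\log n$ exactly when that state has energetic coherence.

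We have not determined the bounded term. The qutrit example shows that it cannot be bounded uniformly in the Hamiltonian, and it would be interesting to describe the crossover for nearly resonant frequencies. Our normal approximation uses independence of the subsystems, so the corresponding question for the correlated boxes of Ref.~\cite[Appendix~C]{WT} is not settled here.

\clearpage
\onecolumngrid
\appendix
\setcounter{thm}{0}
\renewcommand{\thethm}{S.\arabic{thm}}

\begin{center}{\large\bf Appendices}\end{center}

\section{One-shot black box work extraction (Proof of Proposition~\ref{pro:oneshot})}\label{app:oneshot}

If $\mE$ is a GPO into the battery, the test $M=\mE^\dagger(\ket1\bra1)$ satisfies $\Tr[\tau M]=1/m$. If $\mE$ is covariant, $M$ commutes with the Hamiltonian. This gives all the upper bounds. Conversely, measuring $\{M,I-M\}$ and preparing $\ket1$ or $\ket0$ accordingly is a GPO with $1/m=\Tr[\tau M]$. It remains to prove the lower bound for TO. We use a bath with exponentially growing degeneracies, following the usual construction for classical transitions~\cite{Janzing,HO}.

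Let $M$ commute with the Hamiltonian, with $\Tr[\tau M]=1/m\in(0,1)$, and choose a common eigenbasis $\ket i$. Label the basis of system and battery by $x=(i,c)\in\mathcal X$, with energies $E_x$ and Gibbs weights $g_x$. The stochastic matrix
\[
G(i',1|i,c)=\tau_{i'i'}M_{ii},\qquad G(i',0|i,c)=\tau_{i'i'}(1-M_{ii})
\]
fixes $g$. Take a bath with levels $v\in\{0,\dots,k\}^{\mathcal X}$ of energy $v\cdot E$ and degeneracy $\lceil\Lambda e^{\beta v\cdot E}\rceil$. Group the joint basis states into sectors according to $w=v+e_x$, where $e_x$ is the $x$th unit vector. The total energy is constant on each sector.

If $w\in\{1,\dots,k\}^{\mathcal X}$, the sector contains $\lceil\Lambda c_wg_x\rceil$ states with label $x$, where $c_w>0$ does not depend on $x$ or $\Lambda$. Since $Gg=g$, some permutation of the sector sends $\Lambda c_wg_xG(y|x)+O(1)$ states from label $x$ to label $y$, as $\Lambda\to\infty$. To obtain it, round these numbers down and match the remaining states arbitrarily. Act as the identity on all other sectors.

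This defines an energy-conserving unitary. Attaching the battery and the bath in their Gibbs states, applying the unitary and keeping the battery is a thermal operation. Its test $M'$ is diagonal in the basis $\ket i$, because the unitary permutes basis states. The Gibbs distribution of $v$ becomes uniform as $\Lambda\to\infty$. Hence the transition probabilities tend to $G$, and $\|M'-M\|\to0$, when $\Lambda\to\infty$ and then $k\to\infty$.

Now let $M_0$ be an optimal test among those commuting with the Hamiltonian, so that $\Tr[\tau M_0]\le1-\ve$. Apply the construction to $M=(1-\eta)M_0+\eta I$ with $0<\eta<1$. Its type I error is at most $\ve-\eta\ve$ on $\mS$, so a finite bath achieves error at most $\ve$ on all of $\mS$. Letting $\eta\to0$ finishes the proof. \qed

\section{Preliminaries}\label{app:prelim}

From now on, $\delta=n^{-1/2}$ and $z=\Phi^{-1}(\ve)$. The letters $C,c$ denote positive constants that depend only on $S,H,\beta,\ve$ and may change from line to line. We take $n$ sufficiently large in terms of the same data. The spectral projector of an event is denoted by $\one(\cdot)$, and its probability in a state $\omega$ by $\Prob_\omega(\cdot)$.

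The ``vectors'' $\psi,\phi$ below are matrices on $\mH^{\otimes n}$ with the Hilbert--Schmidt inner product and norm, and operators act on them from the left. A state $\omega$ corresponds to the unit vector $\omega^{1/2}$. For operators, $\|\cdot\|$ is the operator norm.

We use two classical facts~\cite{Feller}. The first is the Berry--Esseen theorem: a sum of $n$ independent, uniformly bounded random variables with total variance at least $cn$ has a distribution function within $C\delta$ of the Gaussian one with the same mean and variance. The second is Esseen's inequality: if a distribution function $F$ and a Gaussian distribution function $G$ have characteristic functions $\varphi$ and $\gamma$, then for every $t_0>0$,
\begin{equation}\label{eq:esseen}
\sup|F-G|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi(t)-\gamma(t)|}{|t|}\,dt+\frac{24\sup G'}{\pi t_0}.
\end{equation}

\subsection{The least favorable state}

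Put $b=-\log\tau$ and $B=b^{\times n}$. For a state $\sigma$, let $a_\sigma$ equal $-\log\sigma$ on $\supp\sigma$ and zero on its complement, and put $A_\sigma=a_\sigma^{\times n}$. Fix a minimizer $\rho_*$ and set $\ell=b-a_{\rho_*}$, so that $D=\Tr[\rho_*\ell]$ and $V=\Tr[\rho_*(\ell-D)^2]$. Let $P_*$ be the projector onto $(\supp\rho_*)^{\otimes n}$. Part (a) of the next lemma is the familiar Pythagorean inequality (cf.~\cite{Csiszar}).

\begin{lem}\label{lem:geometry}
{\rm(a)} Every $\sigma\in\mC(S)$ satisfies $D(\sigma\|\tau)\ge D+D(\sigma\|\rho_*)$. In particular, the minimizer is unique, $\supp\sigma\subset\supp\rho_*$, and $\Tr[\sigma\ell]\ge D$.

{\rm(b)} If $\rho_1,\dots,\rho_n\in\mC(S)$ have average $\sigma$, then
\[
0\le\Tr[\sigma(\ell-D)^2]-\frac1n\sum_i\Var_{\rho_i}(\ell)\le C\,(\Tr[\sigma\ell]-D).
\]

{\rm(c)} If $V=0$, then $[\rho_*,H]=0$, and $\tau=e^{-D}\rho_*$ on $\supp\rho_*$.
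\end{lem}

\begin{proof}
(a) For $\rho_t=(1-t)\rho_*+t\sigma$ with $0<t<1$, expanding the relative entropies gives
\[
(1-t)D+tD(\sigma\|\tau)=D(\rho_t\|\tau)+(1-t)D(\rho_*\|\rho_t)+tD(\sigma\|\rho_t)\ge D+tD(\sigma\|\rho_t).
\]
Thus $D(\sigma\|\tau)\ge D+D(\sigma\|\rho_t)$. Let $t\to0$ and use lower semicontinuity. Uniqueness and the support inclusion follow, and $\Tr[\sigma\ell]=D(\sigma\|\tau)-D(\sigma\|\rho_*)\ge D$.

(b) The difference equals $\frac1n\sum_i(\Tr[\rho_i\ell]-D)^2$, and each $\Tr[\rho_i\ell]-D$ lies in $[0,C]$ by (a).

(c) If $V=0$, then $(\ell-D)\rho_*^{1/2}=0$, so $b\rho_*=(a_{\rho_*}+D)\rho_*$. The right-hand side is Hermitian. Hence $b$ commutes with $\rho_*$ and equals $a_{\rho_*}+D$ on its support.
\end{proof}

\subsection{Schur--Weyl duality and the fluctuation operator}

Let $\sigma$ be a state of rank $s$, with eigenvalues $p_1\ge\dots\ge p_d$ and eigenbasis $\ket i$. Define
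\[
Y_\sigma(O)=\delta\,(O^{\times n}-n\Tr[\sigma O]),\qquad Y_{ij}=Y_\sigma(\ket i\bra j),
\]
and
\begin{equation}\label{eq:N}
N_\sigma=I+\sum_{i,j}Y_{ij}^\dagger Y_{ij}=I+\frac{\mathsf{Cas}}n-2\sigma^{\times n}+n\Tr\sigma^2,
\end{equation}
where $\mathsf{Cas}=\sum_{i,j}(\ket j\bra i)^{\times n}(\ket i\bra j)^{\times n}$ is the quadratic Casimir operator. The operator $N_\sigma$ measures the squared size of the collective fluctuations around $\sigma$. It is analogous to the oscillator energy in quantum local asymptotic normality~\cite{KahnGuta}, although we use no limit theorem of that kind.

We need the following standard facts~\cite{GW}. There is a decomposition $\mH^{\otimes n}=\bigoplus_\lambda\mathcal W_\lambda\otimes\mathcal U_\lambda$ over partitions $\lambda$ of $n$ with at most $d$ rows, whose projectors $P_\lambda$ commute with all $O^{\times n}$ and $O^{\otimes n}$. On the block $\lambda$, $\mathsf{Cas}$ equals $\sum_i\lambda_i(\lambda_i+d+1-2i)$. The space $\mathcal W_\lambda$ has an orthonormal basis labeled by the semistandard tableaux of shape $\lambda$ with entries in $\{1,\dots,d\}$, on which $(\ket j\bra j)^{\times n}$ counts the entries equal to $j$. The tableaux with entries at most $s$ correspond to $(\supp\sigma)^{\otimes n}$. Finally, if $\lambda$ has at most $s$ rows, then
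\begin{equation}\label{eq:frob}
\dim\mathcal U_\lambda=\frac{n!\prod_{i<j\le s}(\lambda_i-\lambda_j+j-i)}{\prod_{i\le s}(\lambda_i+s-i)!}\le\frac{n!}{\prod_i\lambda_i!}\le e^{nh(\lambda/n)},
\end{equation}
where $h$ is the Shannon entropy.

Define
\[
T=\sum_\lambda nh(\lambda/n)P_\lambda,\qquad U=B-T.
\]
Then $B$, $T$ and $U$ commute, and $\taun=e^{-U}e^{-T}$. The operators $T$, $A_\sigma$ and $N_\sigma$ also commute, since they are diagonal in the tableau basis. If $m_{ij}$ is the number of entries $j$ in row $i$, then \eqref{eq:N} gives the eigenvalue
\begin{equation}\label{eq:Nspec}
N_\sigma=1+\frac{\|\lambda-np\|_2^2}n+\sum_{i<j}\frac{\lambda_i-\lambda_j}n+2\sum_{i<j}(p_i-p_j)m_{ij}.
\end{equation}
All four terms are nonnegative, and the third is at most $d-1$.

\begin{lem}\label{lem:compare}
On $(\supp\sigma)^{\otimes n}$, one has $0\le A_\sigma-T\le N_\sigma/p_s$ and $A_\sigma-T\ge(N_\sigma-d)/2$.
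\end{lem}

\begin{proof}
On a tableau with entries at most $s$,
\[
A_\sigma-T=nD(\lambda/n\|p)+\sum_{i<j\le s}m_{ij}\log(p_i/p_j).
\]
By Pinsker's inequality and the bound $D\le\chi^2$, the first term lies between $\|\lambda-np\|_2^2/(2n)$ and $\|\lambda-np\|_2^2/(np_s)$. Also $p_i-p_j\le\log(p_i/p_j)\le(p_i-p_j)/p_s$. Compare with \eqref{eq:Nspec}.
\end{proof}

We write $N=N_{\rho_*}$. The point of the second estimate below is that it contains no power of $n$, even when $\rho_*$ has degenerate eigenvalues.

\begin{lem}\label{lem:count}
One has $\Tr e^{-T}\le(n+1)^{d^2}$. For $1\le R\le n^{1/8}$,
\[
\Tr\big[e^{-T}P_*\one(N\le R^2)\big]\le CR^{d^2}.
\]
\end{lem}

\begin{proof}
A tableau is determined by the numbers $m_{ij}\in\{0,\dots,n\}$, so \eqref{eq:frob} gives the first claim.

For the second, take $\sigma=\rho_*$, and let $k$ be the number of pairs $i<j\le s$ with $p_i=p_j$. By \eqref{eq:Nspec}, a contributing $\lambda$ has at most $s$ rows and satisfies $\|\lambda-np\|_2\le\sqrt nR$. There are at most $C(\sqrt nR)^{s-1}$ such partitions, and they have $\lambda_i\ge cn$ for $i\le s$. Equation \eqref{eq:frob} and Stirling's formula give
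\[
e^{-nh(\lambda/n)}\dim\mathcal U_\lambda\le Cn^{-(s-1)/2}\prod_{i<j\le s}\frac{\lambda_i-\lambda_j+j-i}{\lambda_i}\le Cn^{-(s-1)/2}(R/\sqrt n)^k.
\]

For a fixed shape, a tableau is determined by the $m_{ij}$ with $i<j\le s$. If $p_i>p_j$, then $m_{ij}\le CR^2$ by \eqref{eq:Nspec}. If $p_i=p_j$, let $q$ be the largest index with $p_q=p_i$. A column with entry $q$ in row $q$ has entry $i$ in row $i$. Therefore
\[
m_{ii}\ge m_{qq}=\lambda_q-\sum_{l>q}m_{ql}\ge\lambda_q-CR^2,\qquad m_{ij}\le\lambda_i-m_{ii}\le C\sqrt nR.
\]
So each shape has at most $C(\sqrt nR)^kR^{s(s-1)-2k}$ contributing tableaux. The product of the three bounds is $CR^{s^2-1}$.
\end{proof}

For $k\ge0$, define the norm $|\psi|_{k,\sigma}=\|N_\sigma^{k/2}\psi\|$. It increases with $k$. We omit $\sigma$ when $\sigma=\rho_*$.

\begin{lem}\label{lem:fluct}
For each integer $k\ge0$, the following hold with constants $C_k$ that depend only on $k$ and $d$.

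{\rm(a)} $Y_\sigma(O)$ changes the eigenvalue of $N_\sigma$ by at most $2$, and $|Y_\sigma(O)\psi|_{k,\sigma}\le C_k\|O\|\,|\psi|_{k+1,\sigma}$.

{\rm(b)} If $g$ is a unitary on $\mH$ and $\Delta=\|g\sigma g^\dagger-\sigma\|_1$, then
\[
(\sqrt n\Delta)^k\,|\langle\phi,g^{\otimes n}\psi\rangle|\le C_k\sum_{l=0}^k|\phi|_{k-l,\sigma}\,|\psi|_{l,\sigma}.
\]

{\rm(c)} If $\omega=\bigotimes_i\rho_i$ and $\bar\rho=\frac1n\sum_i\rho_i$, then $|\omega^{1/2}|_{k,\sigma}\le C_k(1+\sqrt n\|\bar\rho-\sigma\|_1)^k$.
\end{lem}

\begin{proof}
(a) By \eqref{eq:N}, $[N_\sigma,Y_{ij}]=-2(p_i-p_j)Y_{ij}$ and $Y_{ij}^\dagger Y_{ij}\le N_\sigma$. Thus $Y_{ij}$ shifts the eigenvalue of $N_\sigma$ by a fixed amount of size at most $2$. Since $N_\sigma\ge I$, this gives $|Y_{ij}\psi|_{k,\sigma}\le3^{k/2}|\psi|_{k+1,\sigma}$. Now use $Y_\sigma(O)=\sum_{i,j}O_{ij}Y_{ij}$.

(b) Let $O=\operatorname{sign}(g\sigma g^\dagger-\sigma)$, $Y=Y_\sigma(O)$ and $Y'=Y_\sigma(g^\dagger Og)$. Then $Yg^{\otimes n}-g^{\otimes n}Y'=\sqrt n\Delta\,g^{\otimes n}$. Iterating,
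\[
(\sqrt n\Delta)^kg^{\otimes n}=\sum_{l=0}^k(-1)^l\binom kl\,Y^{k-l}g^{\otimes n}Y'^{\,l}.
\]
Apply the Cauchy--Schwarz inequality and (a).

(c) Expand $N_\sigma^k$ into words of length at most $2k$ in the $Y_{ij}$. Each $Y_{ij}$ is a scalar of modulus at most $\sqrt n\|\bar\rho-\sigma\|_1$, plus $\delta$ times a sum of bounded single-site operators with mean zero in $\omega$. In a product of $l$ such sums, a term has zero expectation unless every site that appears in it appears at least twice. There are at most $C_ln^{l/2}$ such terms, which cancels the factor $\delta^l$.
\end{proof}

\section{The observable $U$ for a coherent least favorable state}\label{app:U}

Throughout this appendix we assume $r\ge1$. Then $[b,\rho_*]\ne0$, and $V>0$ by Lemma~\ref{lem:geometry}(c). Lemma~\ref{lem:fluct}(b) turns this noncommutativity into regularity of the distribution of $U$, in the spirit of positive commutator methods~\cite{Kato}.

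\subsection{Conserved charges}

We split $H$ along rationally independent frequencies, as is common in the theory of asymmetry (see, e.g., Ref.~\cite{ST}). Choose a basis $\nu_1,\dots,\nu_r$ of the rational span defining $r$ from among the differences $E-E'$ with $\pi_E\rho_*\pi_{E'}\ne0$. Choose $\mathbb Q$-linear maps $\chi_j$ from the rational span of the eigenvalues of $H$ to $\mathbb Q$, with $\chi_j(\nu_j)=1$ and $\chi_j(\nu_l)=0$ for $l\ne j$. Put
\[
K_j=\chi_j(H)\quad(1\le j\le r),\qquad K_0=H-\sum_{j=1}^r\nu_jK_j.
\]
These commuting Hermitian operators have three properties.
\begin{enumerate}
\item For $j\ge1$, $K_j$ has rational eigenvalues, and $K_j^{\times n}=\chi_j(H^{\times n})$ by additivity of $\chi_j$.
\item $[K_0,\rho_*]=0$, because $\nu=\sum_j\nu_j\chi_j(\nu)$ for every frequency $\nu$ at which $\rho_*$ has a nonzero block.
\item The linear map $\mathbb R^r\ni\theta\mapsto[\theta\cdot K,\rho_*]$ is injective, where $\theta\cdot K=\sum_{j\ge1}\theta_jK_j$. Indeed, the commutator multiplies a nonzero block of frequency $\nu_j$ by $\theta_j$.
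\end{enumerate}
By Taylor expansion, there are $t_0,c>0$ such that
\begin{equation}\label{eq:motion}
\|e^{itb}\sigma e^{-itb}-\sigma\|_1\ge c|t|,\qquad
\|e^{i\theta\cdot K}\rho_*e^{-i\theta\cdot K}-\rho_*\|_1\ge c|\theta|
\end{equation}
for $|t|\le t_0$, for $\max_j|\theta_j|\le t_0$, and for all $\sigma$ in a fixed neighborhood of $\rho_*$.

\subsection{Distribution of $U$ in product states}

\begin{lem}\label{lem:BE}
Let $\omega=\bigotimes_i\rho_i$ with $\rho_i\in\mC(S)$. Put $\sigma=\frac1n\sum_i\rho_i$ and $x=\sqrt n\|\sigma-\rho_*\|_1$.

{\rm(a)} If $x\le n^{3/10}$, then
\[
\sup_y\left|\Prob_\omega(U\le y)-\Phi\left(\frac{y-nD(\sigma\|\tau)}{\sqrt{nV}}\right)\right|\le C\delta(1+x).
\]

{\rm(b)} If $x>n^{3/10}$, then $\Prob_\omega(U\le nD+x^2/12)\le Cn^{-1/5}$.
\end{lem}

\begin{proof}
(a) Here $\|\sigma-\rho_*\|_1\le n^{-1/5}$. By Lemma~\ref{lem:geometry}(a), $\sigma$ has the same support as $\rho_*$, its nonzero eigenvalues are at least $c$, and $\|a_\sigma-a_{\rho_*}\|\le C\delta x$. By Lemma~\ref{lem:geometry}(b), the number $v=\frac1n\sum_i\Var_{\rho_i}(b-a_\sigma)$ satisfies $|v-V|\le C\delta x$. In particular, $v\ge V/2$.

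Put $\Omega=\omega^{1/2}$. We compare the characteristic function $\varphi(t)=\langle\Omega,e^{itB}e^{-itT}\Omega\rangle$ of $U$ with
\[
\varphi_0(t)=\langle\Omega,e^{itB}e^{-itA_\sigma}\Omega\rangle=\prod_i\Tr[\rho_ie^{itb}e^{-ita_\sigma}].
\]
Since $P_*\Omega=\Omega$, Lemmas~\ref{lem:compare} and~\ref{lem:fluct}(c) give
\[
|(e^{-itT}-e^{-itA_\sigma})\Omega|_{2,\sigma}\le C|t|\,|\Omega|_{4,\sigma}\le C|t|.
\]
Lemma~\ref{lem:fluct}(b), with $g=e^{itb}$ and $k=0,2$, and \eqref{eq:motion} then yield
\begin{equation}\label{eq:char1}
|\varphi(t)-\varphi_0(t)|\le C|t|(1+\sqrt n|t|)^{-2}\qquad(|t|\le t_0).
\end{equation}

For small $t$, uniformly in $i$,
\[
\log\Tr[\rho_ie^{itb}e^{-ita_\sigma}]=it\Tr[\rho_i(b-a_\sigma)]-\frac{t^2}2\Big(\Var_{\rho_i}(b-a_\sigma)-\Tr\big[\rho_i[b,a_\sigma]\big]\Big)+O(|t|^3).
\]
The commutator terms sum to $n\Tr[\sigma[b,a_\sigma]]$, which vanishes because $\sigma$ commutes with $a_\sigma$. Let $\gamma(t)=\exp(itnD(\sigma\|\tau)-nvt^2/2)$. After decreasing $t_0$ if necessary, we obtain
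\begin{equation}\label{eq:char2}
|\varphi_0(t)-\gamma(t)|\le Cn|t|^3e^{-nVt^2/8}\qquad(|t|\le t_0).
\end{equation}
Inserting \eqref{eq:char1} and \eqref{eq:char2} into \eqref{eq:esseen} gives a Gaussian approximation with variance $nv$ and error $C\delta$. Replacing $v$ by $V$ costs at most $C\delta x$.

(b) Let $\sigma'=(\sigma+\rho_*)/2$. It has the same support as $\rho_*$, and $\|a_{\sigma'}\|\le C$. Convexity gives $D(\sigma\|\sigma')\le\frac12D(\sigma\|\rho_*)$. Hence, by Lemma~\ref{lem:geometry}(a) and Pinsker's inequality,
\[
\Tr[\omega B]-\Tr[\omega A_{\sigma'}]=nD(\sigma\|\tau)-nD(\sigma\|\sigma')\ge nD+x^2/4.
\]
The observables $B$ and $T$ commute. On the event $U\le nD+x^2/12$, either $B\le\Tr[\omega B]-x^2/12$ or $T\ge\Tr[\omega A_{\sigma'}]+x^2/12$. On the range of $P_*$, $T$ commutes with $A_{\sigma'}$ and $T\le A_{\sigma'}$. So the second event is at most as likely as $A_{\sigma'}\ge\Tr[\omega A_{\sigma'}]+x^2/12$. Both $B$ and $A_{\sigma'}$ have variance at most $Cn$, and Chebyshev's inequality gives the bound $Cn/x^4\le Cn^{-1/5}$.
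\end{proof}

\subsection{The weight of a unit layer}

Fix a nonnegative Schwartz function $f$ with $f\ge1$ on $[-1,1]$ and
\begin{equation}\label{eq:f}
f(y)=\int_{-t_0}^{t_0}\hat f(t)e^{ity}\,dt,\qquad\hat f\text{ bounded}.
\end{equation}
A multiple of the squared Fourier transform of a narrow even smooth bump has these properties. Write $F(y)=\one(y<U\le y+1)$.

\begin{lem}\label{lem:layer}
For every vector $\psi$, every real $y$ and every $R\ge1$,
\begin{align}
\|F(y)\one(N\le R^2)\psi\|^2&\le C\delta R\,\|\psi\|^2,\label{eq:low}\\
\|F(y)\one(N>R^2)\psi\|^2&\le C\delta R^{-1/2}|\psi|_{3/4}^2.\label{eq:high}
\end{align}
Moreover, if $n^{-1/4}\le\vartheta\le1$ and $0\le y'-y\le n^{1/4}$, then
\begin{equation}\label{eq:observe}
\|F(y)\psi\|^2\le C\delta\Big(\vartheta^{-1}\|\one(U>y')\psi\|^2+\vartheta^{1/5}|\psi|_{3/4}^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Put $q_\psi(y)=\langle\psi,f(U-y)\psi\rangle$. Then $q_\psi(y)\ge\|F(y)\psi\|^2$, and $\psi\mapsto q_\psi(y)^{1/2}$ is a seminorm.

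Suppose that $\phi=\one(N\le R^2)\phi$. Since $T$ commutes with $N$, Lemma~\ref{lem:fluct}(b) with $k=0,3$ and \eqref{eq:motion} give
\[
|\langle\phi,e^{itU}\phi\rangle|=|\langle\phi,e^{itB}e^{-itT}\phi\rangle|\le C(1+\sqrt n|t|/R)^{-3}\|\phi\|^2\qquad(|t|\le t_0).
\]
By \eqref{eq:f}, uniformly in $y$,
\begin{equation}\label{eq:q}
q_\phi(y)\le C\delta R\|\phi\|^2,\qquad|q_\phi'(y)|\le C\delta^2R^2\|\phi\|^2.
\end{equation}
This proves \eqref{eq:low}.

Next, split $\psi'=\one(N>R^2)\psi$ into the pieces on which $2^jR<N^{1/2}\le2^{j+1}R$. The $j$th piece has norm at most $(2^jR)^{-3/4}|\psi|_{3/4}$. The triangle inequality gives
\begin{equation}\label{eq:qtail}
q_{\psi'}(y)^{1/2}\le C\delta^{1/2}\sum_{j\ge0}(2^jR)^{-1/4}|\psi|_{3/4}\le C\delta^{1/2}R^{-1/4}|\psi|_{3/4},
\end{equation}
which proves \eqref{eq:high}. With $R=1$, these estimates also show that $\|F(y)\psi\|^2\le C\delta|\psi|^2_{3/4}$ for all $y$.

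For \eqref{eq:observe}, take $R=\vartheta^{-2/5}$ and $\phi=\psi-\psi'$. If $v\in[y',y'+\vartheta\sqrt n]$, then $|v-y|\le2\vartheta\sqrt n$. Using \eqref{eq:qtail} at $y$ and at $v$, and the derivative bound in \eqref{eq:q} between them, we find
\begin{equation}\label{eq:shift}
q_\psi(y)\le4q_\psi(v)+C\delta(\vartheta R^2+R^{-1/2})|\psi|_{3/4}^2\le4q_\psi(v)+C\delta\vartheta^{1/5}|\psi|_{3/4}^2.
\end{equation}
The function $\bar f(w)=\int_{-\infty}^wf$ is bounded and increasing, and it decays rapidly as $w\to-\infty$. Therefore
\begin{align*}
\int_{y'}^\infty q_\psi(v)\,dv=\langle\psi,\bar f(U-y')\psi\rangle
&\le C\|\one(U>y')\psi\|^2+\sum_{j\ge0}\bar f(-j)\|F(y'-j-1)\psi\|^2\\
&\le C\|\one(U>y')\psi\|^2+C\delta|\psi|_{3/4}^2.
\end{align*}
Average \eqref{eq:shift} over $v$, and use $\delta/\vartheta\le\vartheta\le\vartheta^{1/5}$.
\end{proof}

\subsection{A criterion for success on the whole box}

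Put $J=\lceil(d^2+1)\log(n+1)\rceil$.

\begin{lem}\label{lem:criterion}
Suppose that for every real $L$ there is a projector $M_L$ such that all vectors $\psi=P_*\psi$ satisfy
\begin{align}
\|(I-M_L)\psi\|^2&\le\|\one(U\le L)\psi\|^2+C\delta|\psi|_{3/4}^2,\label{eq:near}\\
\|(I-M_L)\psi\|&\le\|\one(U\le L+J)\psi\|+Cn^{-1/16}\|\psi\|,\label{eq:far}
\end{align}
with $C$ independent of $L$ and $n$. Then there is a constant $C_1$ such that, for $L=w_n-C_1$ and large $n$, the type I error of $M_L$ is at most $\ve-\delta$ on all of $\TP$.
\end{lem}

\begin{proof}
Let $\omega,\sigma,x$ be as in Lemma~\ref{lem:BE}. If $x>n^{3/10}$, then $L+J\le nD+x^2/12$ for large $n$. By \eqref{eq:far} and Lemma~\ref{lem:BE}(b), the error tends to zero uniformly over such $\omega$.

Suppose that $x\le n^{3/10}$. Jensen's inequality and Lemma~\ref{lem:fluct}(c) give $|\omega^{1/2}|_{3/4}^2\le(\Tr[\omega N])^{3/4}\le C(1+x)^{3/2}$. Lemma~\ref{lem:geometry}(a) and Pinsker's inequality give $nD(\sigma\|\tau)\ge nD+x^2/2$. By \eqref{eq:near} and Lemma~\ref{lem:BE}(a),
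\[
\Tr[\omega(I-M_L)]\le\Phi(z-y)+C_0\delta(1+x)^{3/2},\qquad y=\frac{\delta\,(C_1+x^2/2)}{\sqrt V},
\]
where $C_0$ does not depend on $C_1$. There is $c_0>0$ with $\Phi(z-y)\le\ve-c_0\min\{y,1\}$ for all $y\ge0$. Since $3/2<2$, we can choose $C_1>0$ so that
\[
c_0(C_1+x^2/2)/\sqrt V\ge C_0(1+x)^{3/2}+1\qquad\text{for all }x\ge0.
\]
If $y\le1$, the error is then at most $\ve-\delta$. If $y>1$, it is at most $\ve-c_0+Cn^{-1/20}$, which is below $\ve-\delta$ for large $n$.
\end{proof}

The two tests that we construct for $r\ge1$ share the following notation. Put $\kappa=1/(16(d^2+1))$, and for integers $0\le u<J$ define
\[
\Theta=\one(U>L+J),\qquad F_u=F(L+u),\qquad R_u=e^{\kappa u},\qquad Q_u=P_*\one(N\le R_u^2).
\]
Then $1\le R_u\le n^{1/8}$, and $I=\one(U\le L)+\sum_uF_u+\Theta$ is an orthogonal decomposition. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:bulk}
\Tr[\taun\Theta]\le e^{-L-J}\Tr e^{-T}\le e^{-L}/n,\qquad\Tr[e^{-T}Q_u]\le CR_u^{d^2}.
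\end{equation}

\section{Third-order work extraction under Gibbs-preserving operations (Proof of Theorem~\ref{thm:GPO})}\label{app:GPO}

\subsection{Converse}

The next bound is known~\cite[Proposition~6.7]{ChengLiu}. We include the short argument, which uses the distributions of Nussbaum and Szko{\l}a~\cite{NS}.

\begin{lem}\label{lem:convGPO}
If $V>0$, then $D_H^\ve(\rho_*^{\otimes n}\|\taun)\le w_n+\frac12\log n+C$.
\end{lem}

\begin{proof}
Diagonalize $\rho_*^{\otimes n}=\sum_ip_i\ket{e_i}\bra{e_i}$ and $\taun=\sum_jt_j\ket{f_j}\bra{f_j}$. For a test $M$, the inequalities $M\ge M^2$ and $I-M\ge(I-M)^2$ give
\begin{align*}
\Tr[\rho_*^{\otimes n}(I-M)]+e^L\Tr[\taun M]
&\ge\sum_{i,j}\Big(p_i|\bra{f_j}(I-M)\ket{e_i}|^2+e^Lt_j|\bra{f_j}M\ket{e_i}|^2\Big)\\
&\ge\sum_{i,j}\frac{p_i|\langle f_j|e_i\rangle|^2}{1+e^{-L}p_i/t_j}.
\end{align*}
In the second step we minimized each summand over the complex number $\bra{f_j}M\ket{e_i}$.

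Under the distribution $p_i|\langle f_j|e_i\rangle|^2$, the variable $X=\log(p_i/t_j)$ is a sum of $n$ bounded i.i.d.\ variables with mean $D$ and variance $V$. The last sum equals $\Prob(X+X'\le L)$, where $X'$ is an independent standard logistic variable. By the Berry--Esseen theorem and $\mathbb E|X'|<\infty$, it is at least $\Phi((L-nD)/\sqrt{nV})-C\delta$. For $L=w_n+C_1$ with $C_1$ large, this is at least $\ve+\delta$. Every test with type I error at most $\ve$ therefore has $\Tr[\taun M]\ge\delta e^{-L}$.
\end{proof}

\subsection{Achievability in the coherent case}

\begin{pro}\label{pro:graph}
If $r\ge1$, there are projectors $M_L$ that satisfy \eqref{eq:near}, \eqref{eq:far} and $\Tr[\taun M_L]\le C\delta e^{-L}$.
\end{pro}

\begin{proof}
\emph{Construction.} Put $\Sigma=N^{-3/8}P_*$, $\Gamma=\Sigma\Theta\Sigma$ and $\eta_u=R_u^{-2}$. Define
\[
G_u=\Sigma(\Gamma+\eta_u)^{-1}\Sigma\Theta,\qquad Z_u=F_uQ_uG_u,\qquad Z=\Theta+\sum_{u<J}Z_u.
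\]
The operator $G_u$ is a Tikhonov-regularized reconstruction of a vector from its component in the range of $\Theta$. Let $M_L$ be the projector onto the range of $Z$.

Since $\|\Sigma\|\le1$, we have $\|G_u\|^2\le\|\Gamma(\Gamma+\eta_u)^{-2}\|\le R_u^2$. Together with \eqref{eq:low}, this gives
\begin{equation}\label{eq:Zu}
Z_uZ_u^\dagger\le R_u^2F_uQ_uF_u,\qquad Q_uF_uQ_u\le C\delta R_uQ_u,\qquad\|Z_u\|^2\le C\delta R_u^3.
\end{equation}

\emph{Type II error.} We have $Z=Z\Theta$ and $Z^\dagger Z=\Theta+\sum_uZ_u^\dagger Z_u\ge\Theta$. So every nonzero singular value of $Z$ is at least one, and $M_L\le ZZ^\dagger$. The Gibbs state commutes with the mutually orthogonal projectors $\Theta$ and $F_u$, and it is at most $e^{-L-u}e^{-T}$ on the range of $F_u$. Also, $T$ commutes with $F_u$ and $Q_u$. By \eqref{eq:bulk} and \eqref{eq:Zu},
\begin{align*}
\Tr[\taun M_L]&\le\Tr[\taun\Theta]+\sum_u\Tr[\taun Z_uZ_u^\dagger]\\
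&\le\frac{e^{-L}}n+\sum_ue^{-L-u}R_u^2\Tr[e^{-T}Q_uF_uQ_u]
\le\frac{e^{-L}}n+C\delta e^{-L}\sum_ue^{-u}R_u^{d^2+3}.
\end{align*}
The last sum is bounded because $\kappa(d^2+3)\le1/8$.

\emph{Type I error.} Since $Z\psi$ lies in the range of $M_L$, we have $\|(I-M_L)\psi\|\le\|\psi-Z\psi\|$. By \eqref{eq:Zu}, $\|\sum_uZ_u\|^2\le C\delta\sum_uR_u^3\le Cn^{-1/8}$, which proves \eqref{eq:far}. For \eqref{eq:near}, we use
\begin{equation}\label{eq:split}
\|\psi-Z\psi\|^2=\|\one(U\le L)\psi\|^2+\sum_u\|F_u(\psi-Q_uG_u\psi)\|^2.
\end{equation}
Write $\psi=\Sigma\xi$ with $\xi=N^{3/8}\psi$, so that $\|\xi\|=|\psi|_{3/4}$. Then
\[
G_u\psi=\Sigma\,\Gamma(\Gamma+\eta_u)^{-1}\xi,\qquad\phi_u:=\psi-G_u\psi=\Sigma\,\eta_u(\Gamma+\eta_u)^{-1}\xi.
\]
It follows that
\[
|G_u\psi|_{3/4}\le\|\xi\|,\qquad|\phi_u|_{3/4}\le\|\xi\|,\qquad
\|\Theta\phi_u\|^2=\eta_u^2\langle\xi,\Gamma(\Gamma+\eta_u)^{-2}\xi\rangle\le\eta_u\|\xi\|^2.
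\]
Since $G_u\psi$ lies in the range of $P_*$,
\[
\psi-Q_uG_u\psi=\phi_u+\one(N>R_u^2)G_u\psi.
\]
Apply \eqref{eq:observe} to the first term, with $y=L+u$, $y'=L+J$ and $\vartheta=1/R_u$. Apply \eqref{eq:high} to the second. The result is
\[
\|F_u(\psi-Q_uG_u\psi)\|^2\le C\delta\big(R_u^{-1}+R_u^{-1/5}+R_u^{-1/2}\big)|\psi|_{3/4}^2.
\]
Summing this geometric series in \eqref{eq:split} proves \eqref{eq:near}.
\end{proof}

\subsection{Achievability in the incoherent case}

When $r=0$, the estimates of Appendix~\ref{app:U} are not available. The likelihood ratio test for $\rho_*$ need not suffice either, because other states in the box can give $\ell$ the same mean and a different variance. Two slightly tilted likelihood ratios compensate for this.

\begin{pro}\label{pro:classical}
Suppose that $r=0$ and $V>0$. For large $n$, there is a projector $M$ commuting with $H^{\times n}$ that has type I error at most $\ve-\delta$ on $\TP$ and satisfies $\Tr[\taun M]\le C\delta e^{-w_n}$.
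\end{pro}

\begin{proof}
Measure every site in a common eigenbasis of $\rho_*$ and $H$. Let $p$ and $t$ be the outcome distributions of $\rho_*$ and $\tau$. On $\supp p$, the operator $\ell$ is the function $\log(p/t)$. Put
\[
\zeta=(\ell-D)^2-V,\qquad\ell_\pm=\ell\pm\Lambda\delta\zeta,\qquad L=w_n-C_1,
\]
where the constants $\Lambda,C_1>0$ are chosen below, in that order. Let $M$ accept the strings in $(\supp p)^n$ on which $\sum\ell_+>L$ or $\sum\ell_->L$, the sums running over sites.

\emph{Type II error.} On $\supp p$, define the distributions $q_\pm=te^{\ell_\pm}/\mathcal Z_\pm$. Since $\mathbb E_p\zeta=0$, we have $\mathcal Z_\pm=\mathbb E_pe^{\pm\Lambda\delta\zeta}=1+O(1/n)$. The variance of $\ell_\pm$ under $q_\pm$ tends to $V$. By the Berry--Esseen theorem, $\sum\ell_\pm$ lies in any given unit interval with $q_\pm^{\otimes n}$-probability at most $C\delta$. As in Ref.~\cite[Lemma~47]{PPV}, it follows that
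\[
\Tr[\taun M]\le\sum_\pm\mathcal Z_\pm^n\,\mathbb E_{q_\pm^{\otimes n}}\Big[e^{-\sum\ell_\pm}\,\one\big({\textstyle\sum}\ell_\pm>L\big)\Big]\le C\delta\sum_{j\ge0}e^{-L-j}.
\]

\emph{Type I error.} Let $\omega\in\TP$ have average marginal $\sigma$. Its outcomes are independent and lie in $\supp p$. Put
\[
y=(\Tr[\sigma\ell]-D)+|\Tr[\sigma\zeta]|,
\]
a sum of two nonnegative terms, and choose the sign for which $\pm\Tr[\sigma\zeta]\ge0$. For $\sqrt n\ge\Lambda$, the mean $\mu$ of $\sum\ell_\pm$ satisfies $\mu\ge nD+\Lambda\sqrt n\,y$. By Lemma~\ref{lem:geometry}(b), its variance $nv$ satisfies
\[
|v-V|\le C_2y+C_\Lambda\delta,
\]
where $C_2$ does not depend on $\Lambda$, and neither $C_2$ nor $C_\Lambda$ depends on $C_1$.

If $v<V/2$, then $y\ge V/(4C_2)$ for large $n$, and
\[
\mu-L\ge\sqrt n\,\big(\Lambda V/(4C_2)-\sqrt V|z|\big).
\]
Choose $\Lambda\ge C_2|z|/\sqrt V$ so large that Chebyshev's inequality bounds the error by $\ve/2$ in this case.

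If $v\ge V/2$, the inequality $|\sqrt v-\sqrt V|\le|v-V|/\sqrt V$ and the choice of $\Lambda$ give
\[
L-\mu\le\sqrt{nv}\,z-C_1+C_\Lambda|z|/\sqrt V.
\]
The Berry--Esseen theorem bounds the error by $\Phi((L-\mu)/\sqrt{nv})+C\delta$, with $C$ independent of $C_1$. Since $v$ is bounded above, this is at most $\ve-\delta$ once $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GPO}]
By Proposition~\ref{pro:oneshot}, we have to evaluate $D_H^\ve(\TP\|\taun)$. The state $\rho_*^{\otimes n}$ belongs to the closed convex hull of $\TP$. So every feasible test has type I error at most $\ve$ on $\rho_*^{\otimes n}$.

If $V>0$, Lemma~\ref{lem:convGPO} gives the upper bound. The lower bound follows from Proposition~\ref{pro:graph} and Lemma~\ref{lem:criterion} when $r\ge1$, and from Proposition~\ref{pro:classical} when $r=0$.

If $V=0$, Lemma~\ref{lem:geometry}(c) gives $\taun\ge e^{-nD}\rho_*^{\otimes n}$ and $\Tr[\taun P_*]=e^{-nD}$. For every $n$, the optimal type II error is therefore $(1-\ve)e^{-nD}$, attained by $(1-\ve)P_*$.
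\end{proof}

\section{Third-order work extraction under covariant and thermal operations (Proofs of Lemma~\ref{lem:pinched} and Theorem~\ref{thm:TO})}\label{app:TO}

\subsection{Converse}

\begin{pro}\label{pro:convTO}
If $r\ge1$, then
\begin{equation}\label{eq:flat}
\mP(\rho_*^{\otimes n})\le Cn^{-r/2}e^{-T},
\end{equation}
and $D_H^\ve(\mP(\rho_*^{\otimes n})\|\taun)\le w_n+\frac{1-r}2\log n+C$.
\end{pro}

\begin{proof}
Let $\Pi_E$ be an eigenprojector of $H^{\times n}$. On its range, $K_j^{\times n}=\chi_j(E)$. With $f$ from \eqref{eq:f}, we therefore have
\[
\Pi_E\le\prod_{j=1}^rf\big(K_j^{\times n}-\chi_j(E)\big).
\]
The right-hand side is an integral of the unitaries $(e^{i\theta\cdot K})^{\otimes n}$ over $[-t_0,t_0]^r$ against a function bounded uniformly in $E$. Lemma~\ref{lem:fluct}(b) with $k=0,r+1$ and \eqref{eq:motion} give, for $R\ge1$,
\[
\|\Pi_E\one(N\le R^2)\|^2\le C\int_{\mathbb R^r}(1+\sqrt n|\theta|/R)^{-r-1}d\theta\le CR^rn^{-r/2}.
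\]
Splitting the spectrum of $N$ into unit intervals, we obtain
\[
\|\Pi_Ee^{-N/4}\|\le Cn^{-r/4}\sum_{j\ge0}(j+1)^{r/4}e^{-j/4}\le Cn^{-r/4}.
\]
By Lemma~\ref{lem:compare}, $\rho_*^{\otimes n}=P_*e^{-A_{\rho_*}}\le e^{d/2}e^{-T}e^{-N/2}$. Since $T$ commutes with $N$ and $\Pi_E$, it follows that $\Pi_E\rho_*^{\otimes n}\Pi_E\le Cn^{-r/2}e^{-T}\Pi_E$. Summing over $E$ proves \eqref{eq:flat}.

The state $\mP(\rho_*^{\otimes n})$ commutes with $U$ and gives it the same distribution as $\rho_*^{\otimes n}$ does. Since $e^{-T}=e^U\taun$, \eqref{eq:flat} shows that this state is at most $Cn^{-r/2}e^L\taun$ on the subspace $U\le L$. Hence every feasible test $M$ satisfies
\[
1-\ve\le\Tr[\mP(\rho_*^{\otimes n})M]\le\Prob_{\rho_*^{\otimes n}}(U>L)+Cn^{-r/2}e^L\Tr[\taun M].
\]
By Lemma~\ref{lem:BE}(a) with $x=0$, the probability on the right is at most $1-\ve-\delta$ for $L=w_n+C_1$ with $C_1$ large. Thus $\Tr[\taun M]\ge c\,n^{(r-1)/2}e^{-L}$.
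\end{proof}

\subsection{Achievability}

\begin{pro}\label{pro:covtest}
If $r\ge1$, there are projectors $M_L$ that commute with $H^{\times n}$ and satisfy \eqref{eq:near}, \eqref{eq:far} and $\Tr[\taun M_L]\le Cn^{(r-1)/2}e^{-L}$.
\end{pro}

\begin{proof}
\emph{Construction.} Let $P_{\lambda,k_0}=P_\lambda\one(K_0^{\times n}=k_0)$. These projectors commute with $Q_u$, by \eqref{eq:N} and $[K_0,\rho_*]=0$. For $\mathbf k=(k_1,\dots,k_r)$, let $\Pi'_{\mathbf k}$ be the joint spectral projector of $K_1^{\times n},\dots,K_r^{\times n}$. On the range of $\Pi'_{\mathbf k}P_{\lambda,k_0}$, the energy is constant, and $U$ takes the value
\begin{equation}\label{eq:Uvalue}
\beta\Big(k_0+\sum_{j=1}^r\nu_jk_j\Big)+n\log\Tr e^{-\beta H}-nh(\lambda/n).
\end{equation}
Call the triple $(\lambda,k_0,\mathbf k)$ \emph{$u$-admissible} if this value lies in $(L+u,L+u+1]$ and
\[
|k_j-n\Tr[\rho_*K_j]|\le\sqrt nR_u^2\qquad(1\le j\le r).
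\]
Let $M_L$ be the sum of $\Theta$ and the projectors onto the ranges of $\Pi'_{\mathbf k}P_{\lambda,k_0}Q_u$, over all $u<J$ and all $u$-admissible triples. These ranges are orthogonal to one another and to that of $\Theta$, and each lies in one energy eigenspace. So $M_L$ is a projector commuting with $H^{\times n}$.

\emph{Type II error.} The range of $\Pi'_{\mathbf k}P_{\lambda,k_0}Q_u$ has dimension at most $\Tr[P_{\lambda,k_0}Q_u]$. For a $u$-admissible triple, $\taun\le e^{-L-u-nh(\lambda/n)}$ on this range.

The eigenvalues of $K_1,\dots,K_r$ have a common denominator $q$, so $\mathbf k\in(q^{-1}\mathbb Z)^r$ for every $n$. For fixed $u,\lambda,k_0$, there are at most $C(\sqrt nR_u^2)^{r-1}$ admissible choices of $k_2,\dots,k_r$. Since $\nu_1\ne0$, \eqref{eq:Uvalue} leaves at most $C$ values of $k_1$ for each choice. By \eqref{eq:bulk},
\[
\Tr[\taun M_L]\le\frac{e^{-L}}n+C\sum_ue^{-L-u}(\sqrt nR_u^2)^{r-1}\Tr[e^{-T}Q_u]
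\le Cn^{(r-1)/2}e^{-L}\sum_ue^{-u}R_u^{d^2+2r}.
\]
The last sum is bounded because $\kappa(d^2+2r)\le1/8$.

\emph{Type I error.} Since $M_L\ge\Theta$, \eqref{eq:far} holds. Put $Y_j=Y_{\rho_*}(K_j)$, and let $\Xi_u$ project onto the subspace on which $|Y_j|\le R_u^2$ for all $1\le j\le r$. The vector $\Theta\psi+\sum_uF_u\Xi_uQ_u\psi$ lies in the range of $M_L$. Therefore
\[
\|(I-M_L)\psi\|^2\le\|\one(U\le L)\psi\|^2+2\sum_u\Big(\|F_u(I-Q_u)\psi\|^2+\|F_u(I-\Xi_u)Q_u\psi\|^2\Big).
\]
For $\psi=P_*\psi$, \eqref{eq:high} bounds the first term in the sum by $C\delta R_u^{-1/2}|\psi|_{3/4}^2$.

For the second term, note that $I-\Xi_u\le R_u^{-4}\sum_jY_j^2$ and that the $Y_j$ commute with $F_u$. By Lemma~\ref{lem:fluct}(a), the vector $Y_jQ_u\psi$ has norm at most $CR_u\|\psi\|$ and lies in the subspace $N\le(2R_u)^2$. Then \eqref{eq:low} gives
\[
\|F_u(I-\Xi_u)Q_u\psi\|^2\le R_u^{-4}\sum_j\|F_uY_jQ_u\psi\|^2\le C\delta R_u^{-1}\|\psi\|^2.
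\]
Summing over $u$ proves \eqref{eq:near}.
\end{proof}

\begin{proof}[Proofs of Lemma~\ref{lem:pinched} and Theorem~\ref{thm:TO}]
Suppose that $r\ge1$. The state $\mP(\rho_*^{\otimes n})$ lies in the closed convex hull of $\mP(\TP)$, so Proposition~\ref{pro:convTO} gives the upper bound. Proposition~\ref{pro:covtest} and Lemma~\ref{lem:criterion} give the lower bound.

If $r=0$, the tests used for Theorem~\ref{thm:GPO} commute with $H^{\times n}$, so the expansion of that theorem also holds for the pinched box. By Lemma~\ref{lem:geometry}(c), this includes the case $V=0$. Lemma~\ref{lem:pinched} follows, and Proposition~\ref{pro:oneshot} turns it into Theorem~\ref{thm:TO}.
\end{proof}

\section{Finite i.i.d.\ black boxes (Proof of Theorem~\ref{thm:iid})}\label{app:iid}

Let $S=\{\rho_1,\dots,\rho_k\}$, and let $w^{(j)}$ be the expression in square brackets in \eqref{eq:iid} for $\rho=\rho_j$. The upper bound follows by applying Theorems~\ref{thm:GPO} and~\ref{thm:TO} to each singleton $\{\rho_j\}$.

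For the lower bound, the preceding appendices provide, for each $j$ and large $n$, a projector $M_j$ with
\[
\Tr[\rho_j^{\otimes n}M_j]\ge1-\ve+\delta,\qquad\Tr[\taun M_j]\le Ce^{-w^{(j)}}.
\]
When $V(\rho_j\|\tau)=0$, we take the support projector of $\rho_j^{\otimes n}$. For TO and GPC, all the $M_j$ commute with $H^{\times n}$. It suffices to combine them into one feasible test $M$ with $\Tr[\taun M]\le C\sum_j\Tr[\taun M_j]$.

For TO and GPC, let $M$ project onto the sum of their ranges. It commutes with $H^{\times n}$ and dominates every $M_j$. On each energy eigenspace, $\taun$ is a scalar and rank is subadditive, so $\Tr[\taun M]\le\sum_j\Tr[\taun M_j]$.

For GPO, we first identify $j$ by a gentle measurement. Choose a Hermitian $O$ for which the numbers $o_j=\Tr[\rho_jO]$ are distinct, and a real polynomial $g$ with $g(o_j)=j$. Define
\[
f_j(y)=\frac{\sin\pi(g(y)-j)}{\pi(g(y)-j)},\qquad\Lambda_j=f_j(O^{\times n}/n),\qquad M=\sum_{j=1}^k\Lambda_jM_j\Lambda_j.
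\]
Each $f_j$ is an entire function, and $\sum_{j\in\mathbb Z}f_j(y)^2=1$ for real $y$. Hence $0\le M\le I$.

For $|y|\le\|O\|$, we have $|1-f_j(y)|\le C(y-o_j)^2$. The fourth central moment of $O^{\times n}/n$ in $\rho_j^{\otimes n}$ is $O(n^{-2})$. So $\Omega_j=(\rho_j^{\otimes n})^{1/2}$ satisfies $\|(I-\Lambda_j)\Omega_j\|\le C/n$, and for large $n$,
\[
\Tr[\rho_j^{\otimes n}M]\ge\|M_j\Lambda_j\Omega_j\|^2\ge1-\ve+\delta-C/n\ge1-\ve.
\]

Finally, with $O'=\tau^{-1/2}O\tau^{1/2}$,
\[
(\taun)^{-1/2}\Lambda_j(\taun)^{1/2}=f_j(O'^{\times n}/n).
\]
Since $\|O'^{\times n}/n\|\le\|O'\|$, the power series of $f_j$ bounds the norm of this operator uniformly in $n$. Thus $\Lambda_j\taun\Lambda_j\le C\taun$, and $\Tr[\taun M]\le C\sum_j\Tr[\taun M_j]$. \qed

\end{document}
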